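\documentclass[preprint,11pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\db}{d_{\partial}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\begin{document}
\begin{frontmatter}

\title{\textbf{Emulating Stable Sparse Networks with Four-Channel Neural Operators on Compact Riemannian Manifolds}}
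\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Neural Operator on Riemannian Manifolds (NORM) handles curved surfaces and irregular solids by replacing Fourier modes with Laplacian eigenfunctions. This gives up translations and the convolution theorem, and it has been unclear how much expressive efficiency is lost with them. We show that, compared with sparse networks, the loss is at most an arbitrarily small power. Let the domain be a connected closed smooth manifold, or a Lipschitz domain in one. Consider a network of depth $D$ with at most $n$ neurons and $n$ non-zero weights per layer. Assume that its weights, states and error amplification are polynomial in $n$, and that it reads and writes fields on this domain through smooth local functions supported in the interior. For any $\delta,K>0$ and large $n$, a NORM with four channels, $n^{1+\delta}$ modes and $O(D)$ layers reproduces the network to accuracy $n^{-K}$. Both models use a smooth Lipschitz activation such as GELU, and the biases of the NORM are spanned by its modes and the constants. At fixed width and depth, no basis achieves this with $o(n)$ modes. With smooth filters such as heat kernels, fixed depth and polynomial weights, $n^{1-\delta}$ channels are needed in place of four. The proof shows that boundedly many Laplacian filters and pointwise multiplications reproduce any local Euclidean convolution of band-limited data, to any polynomial accuracy, whatever the curvature.
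\end{abstract}

\begin{keyword}
Neural operator \sep Riemannian manifold \sep Approximation complexity \sep Laplacian eigenfunctions
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many simulation tasks ask for a map from one field to another on a curved surface or an irregular solid. Graph networks \cite{sage}, wavelet models \cite{wavelet} and the Fourier Neural Operator (FNO) \cite{fno} learn such maps through a mesh or a grid. Chen et al.\ \cite{norm} proposed the Neural Operator on Riemannian Manifolds (NORM), whose only non-local operation multiplies each Laplace--Beltrami coefficient by its own weight. They motivate this basis by its optimality for approximating functions \cite{abk}, and they ask whether another basis might serve better. For operators, this is a question about size. A mesh-based model can send a value from any node to any other, and a Fourier layer can translate a whole field. On a general manifold a Laplacian filter does neither: waves spread along geodesics and lose their shape. It is therefore conceivable that NORM must be far larger than these models to do the same work.

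Existing theory does not decide this. The universality theorem of \cite{norm} concerns a block in which an arbitrary network mixes all the modes. The implemented layer does not mix modes, and the theorem gives no size bound. Lanthaler, Li and Stuart \cite{lls} proved that one mode suffices for universality, given positional information and unboundedly many channels. Quantitative bounds are known for particular equations, including Darcy and Navier--Stokes flow for FNO on the torus \cite{klm} and reaction--diffusion systems for a Laplacian-based operator \cite{furuya}. They use filters that match the equation being solved. General comparisons with sparse networks rely on flat structure. A discretised FNO can be written as a sparse network \cite{ls}, every $n\times n$ matrix is a product of $O(n)$ circulant and diagonal matrices \cite{hp}, and sparse matrices factor into logarithmically many butterfly factors \cite{dao}. On the geometric side, the closest work is that of Beauchard and Pozzoli \cite{bp}. They obtain diffeomorphisms as strong limits of products of Schr\"odinger propagators and phases, with no bound on the number of factors.

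This paper proves that a NORM with four channels emulates every stable sparse network with a local encoder and decoder, on closed manifolds and Lipschitz domains. The activation is smooth and the biases depend on position. The depth grows by a constant factor, and the number of modes is almost linear in the number of weights per layer. Thus an approximation bound for such networks, for any equation, transfers to NORM. We also prove that, at fixed width and depth, no other basis improves the exponent and smooth filters with polynomial weights cannot replace oscillating ones. The construction treats the manifold as an optical medium. Multiplications act as lenses, filters propagate waves, and a bounded number of further layers correct the aberrations caused by curvature.

\section{Emulation on Riemannian manifolds}

\subsection{Problem definition}

Let $\tM$ be a closed smooth Riemannian manifold of dimension $d\ge2$. Let $\cM\subset\tM$ be a connected open set whose boundary is empty or Lipschitz. The latter means that near each boundary point, in some smooth chart, $\cM$ is the region above a Lipschitz graph. Bounded Lipschitz domains in $\R^d$ are included. Let $\Delta\ge0$ be the Laplace--Beltrami operator (LBO) with Dirichlet or Neumann conditions. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, and $(\phi_k)$ is any real orthonormal eigenbasis. We write $\|\cdot\|$ for the $L^2$ norm and the associated operator norm.

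A NORM with $d_v$ channels, $N$ modes and $L$ layers is a map $\cG_\theta=Q\circ\cL_L\circ\cdots\circ\cL_1\circ P$. Here $P:\R\to\R^{d_v}$ and $Q:\R^{d_v}\to\R$ are affine and act pointwise, and
\begin{equation}\label{eq:layer}
\cL_l(v)=\sigma\Big(W_lv+b_l+\sum_{k\le N}R_{l,k}\langle v,\phi_k\rangle\phi_k\Big),\qquad W_l,R_{l,k}\in\R^{d_v\times d_v}.
\end{equation}
As in \cite{klm}, the biases depend on position. We require their components to lie in $\operatorname{span}(1,\phi_1,\dots,\phi_N)$, so a layer has $O(d_v^2N)$ parameters in total. The activation $\sigma$ is Lipschitz on $\R$, and is $C^3$ near some point $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. This holds for GELU, softplus and tanh, but not for ReLU.

The models to be emulated access functions locally. Fix positive constants $\mathbf c=(c_0,c_1,\dots)$, and put $\db(x)=\min\{1,\dist(x,\tM\setminus\cM)\}$. A family of real functions $\psi_j\in C_c^\infty(\cM)$ is a \emph{local system at scale $h$} if there are points $x_j$ such that
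\begin{enumerate}
\item[(i)] $\psi_j$ is supported within distance $c_0h$ of $x_j$, and $\db\ge h/c_0$ on its support;
\item[(ii)] each ball of radius $h$ contains $x_j$ for at most $c_0$ indices $j$;
\item[(iii)] $|\nabla^k\psi_j|\le c_kh^{-d/2-k}$ for all $k\ge0$.
\end{enumerate}
Examples are smooth averaging kernels at the interior nodes of a quasi-uniform mesh, and local polynomials multiplied by a partition of unity. Two local systems $(\psi_j)$ and $(\chi_i)$ define an encoder and a decoder,
\[
\cE a=(\langle a,\psi_j\rangle)_j,\qquad \cD z=\sum_iz_i\chi_i .
\]
An \emph{$n$-sparse network} of depth $D\ge1$ is a map
\begin{equation}\label{eq:net}
\Psi(a)=\cD z^D,\qquad z^0=\cE a,\qquad z^l=\sigma_l(A_lz^{l-1}+\beta_l)\quad(1\le l\le D).
\end{equation}
Each $\sigma_l$ is $\sigma$ or the identity, and each $A_l$ has at most $n$ rows and at most $n$ non-zero entries. The positions of these entries are arbitrary and need not respect the geometry.

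We call $\Psi$ \emph{$K$-stable} on a set $\cK\subset L^2(\cM)$ if its weights and biases are at most $n^K$ in absolute value and two conditions hold for every $a\in\cK$. First, $\|a\|\le n^K$ and $|z^l|\le n^K$ for all $l$. Second, adding an error of norm at most $\epsilon\le n^{-K}$ after each layer changes every $z^l$ by at most $n^K\epsilon$. For bounded depth and polynomially bounded weights, biases and inputs, this holds automatically for some $K$.

\subsection{Constructing sparse mappings from the Laplacian}

Two linear operations are available to \eqref{eq:layer}. The first is a \emph{filter} $u\mapsto\sum_{k\le N}r_k\langle u,\phi_k\rangle\phi_k$ with real $r_k$. The second is multiplication by a real function in $\operatorname{span}(1,\phi_1,\dots,\phi_N)$, which the activation approximates. We call both \emph{elementary factors with $N$ modes}.

\begin{theorem}[Sparse mappings]\label{thm:linear}
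Given $\cM$, $\mathbf c$ and $\delta,K>0$, there is a constant $C$ such that the following holds for $n\ge C$. Let $\cE$ and $\cD$ come from local systems at scales in $[n^{-1/d},1/C]$. Let $A$ be a real matrix with at most $n$ non-zero entries, each at most $n^K$ in absolute value. Then
\[
\|\cD A\cE-\cT\|\le n^{-K}
\]
for a sum $\cT$ of at most $C$ products, each of at most $C$ elementary factors with $\lfloor n^{1+\delta}\rfloor$ modes. All coefficients are at most $n^C$ in absolute value, and the first factor applied in each product is a filter.
\end{theorem}

\begin{proof}[Outline of the proof]
A quadratic phase followed by the propagator $e^{-it\Delta}$ contracts a field along geodesics towards a point. If the frequency of the phase exceeds that of the data by a small power, the resulting aberration is a short Schr\"odinger flow. This flow is not close to the identity, but a product formula of bounded length undoes it to any polynomial accuracy. After contraction, a second lens performs a Euclidean Fourier transform, which gives all convolutions in a chart. Translations and contractions then bring the whole domain into one chart, where a sparse matrix factors into boundedly many convolutions and multiplications. The complete proof is in Supplementary Materials S1--S4.
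\end{proof}

\subsection{Emulation property of NORM}

\begin{theorem}[Emulation theorem]\label{thm:main}
Given $\cM$, $\sigma$, $\mathbf c$ and $\delta,K>0$, there is a constant $C$ such that the following holds for $n\ge C$. Let $\Psi$ be an $n$-sparse network of depth $D$ that is $K$-stable on $\cK$, with local systems at scales in $[n^{-1/d},1/C]$. Then there is a NORM $\cG_\theta$ with
\[
d_v=4,\qquad N\le n^{1+\delta},\qquad L\le CD,
\]
and with parameters at most $n^C$ in absolute value, such that
\[
\sup_{a\in\cK}\|\Psi(a)-\cG_\theta(a)\|\le n^{-K}.
\]
\end{theorem}

\begin{proof}[Outline of the proof]
Each neuron is stored as the value of one channel on a small ball, so one application of $\sigma$ activates all neurons. Theorem~\ref{thm:linear} supplies the matrices. Its sum of products needs one channel for the input, one for the partial sum and two for multiplication. The complete proof is in Supplementary Materials S5.
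\end{proof}

\section{Results}

We give three consequences of Theorem~\ref{thm:main}, and then examine whether a different basis or simpler filters could do as well.

\subsection{Graph, Fourier and wavelet models (Case 1)}

Call a linear map on $O(m)$ variables \emph{fast} if it is a product of $O(\log m)$ matrices of size $O(m)$ with $O(1)$ non-zero entries per row, and every product of consecutive factors has norm $m^{O(1)}$. At fixed channel number and with polynomial weights, this covers graph convolutions of bounded degree, Fourier layers on dyadic grids, layers that are diagonal in a compactly supported orthogonal wavelet basis, and local interpolation between a mesh and a grid.

\begin{corollary}
Consider a model \eqref{eq:net} of fixed depth with fast maps $A_l$, polynomially bounded biases and local systems at scale $m^{-1/d}$. For any $\delta,K>0$ and large $m$, a four-channel NORM with at most $m^{1+\delta}$ modes approximates it within $m^{-K}$ on the unit ball of $L^2(\cM)$. Its depth is bounded independently of $m$.
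\end{corollary}

\begin{proof}
Multiply the factors in groups of length $\lfloor\epsilon\log m\rfloor$. This leaves $O(1/\epsilon)$ matrices, each with $m^{1+O(\epsilon)}$ non-zero entries. The resulting network has bounded depth, so it is stable. Apply Theorem~\ref{thm:main} with $\epsilon$ small and $\delta/2$ in place of $\delta$.
\end{proof}

Chen et al.\ observe that NORM reduces to FNO when the eigenfunctions are Fourier modes. By the corollary, NORM can also reproduce a discretised FNO when they are not.

\subsection{Universality at fixed width and depth (Case 2)}

\begin{corollary}
There is $L=L(\cM,\sigma)$ such that four-channel NORMs with at most $L$ layers approximate every continuous operator $\cG:L^2(\cM)\to L^2(\cM)$ uniformly on compact sets.
\end{corollary}

\begin{proof}
Take an orthonormal basis $(e_k)$ in $C_c^\infty(\cM)$. By projection and the classical universality theorem \cite{leshno}, $\cG$ is approximated on a compact set by a map
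\[
a\mapsto\sum_{k\le r}\mathcal R_k(\langle a,e_1\rangle,\dots,\langle a,e_r\rangle)e_k ,
\]
where $\mathcal R$ has one hidden layer. Take a partition of unity of $\tM$ at scale $h$ and keep the members $\psi_j$ supported in $\{\db\ge h\}$. They form a local system whose constants depend only on $\cM$. As $h\to0$, the sums $\sum_je_k(x_j)\psi_j$ converge to $e_k$. Substituting them gives a network \eqref{eq:net} with $D=2$ and $O(h^{-d})$ bounded weights. For small $h$ it is $1$-stable with $n=\lceil h^{-2d}\rceil$. Apply Theorem~\ref{thm:main} with $\delta=K=1$.
\end{proof}

\subsection{Transport on a closed manifold (Case 3)}

\begin{corollary}
Let $\cM$ be closed, let $s\ge1$ be an integer, and let $\cG(a)=a\circ\Phi$ for a smooth diffeomorphism $\Phi\neq\mathrm{id}$. For each $\delta>0$, four-channel NORMs of fixed depth with $N$ modes approximate $\cG$ on the unit ball of $H^s$ with $L^2$ error $O(N^{-s/d+\delta})$. With any basis in \eqref{eq:layer}, the error is at least $c\,(d_vNL)^{-s/d}$, where $c=c(\cM,\Phi,s)>0$.
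\end{corollary}

\begin{proof}
A partition of unity and averaged Taylor polynomials \cite[Ch.~4]{bs} give local systems for which $I_h=\cD\cE$ satisfies $\|I_h\|\le C$ and $\|a-I_ha\|\le Ch^s\|a\|_{H^s}$. Hence $I_h\cG I_h$ approximates $\cG$ within $Ch^s$. Its matrix $\langle\chi_j\circ\Phi,\psi_i\rangle$ has $O(h^{-d})$ non-zero entries, all bounded, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, choose a ball $U$ disjoint from $\Phi^{-1}(U)$, and put $n=d_vNL+1$. In the span of $n$ disjoint bumps of width comparable to $n^{-1/d}$ in $U$, an $L^2$ sphere of radius $cn^{-s/d}$ lies in the unit ball of $H^s$. By Step 1 of Supplementary Materials S6, two antipodal inputs on this sphere give equal outputs outside $U$. Their targets differ there by at least a constant times $n^{-s/d}$.
\end{proof}

\subsection{Analysis}

A simple task shows what Theorem~\ref{thm:main} requires. Fix balls $U,U'$ with disjoint closures in $\cM$. Choose orthonormal local systems $\psi_1,\dots,\psi_n$ in $U$ and $\chi_1,\dots,\chi_n$ in $U'$, at scale $n^{-1/d}$. The \emph{copying task} is to approximate $a\mapsto\sum_j\langle a,\psi_j\rangle\chi_j$ within $1/2$ on the unit sphere of $\operatorname{span}(\psi_j)$. Theorem~\ref{thm:main} solves it with four channels, fixed depth, polynomial weights and $n^{1+\delta}$ modes.

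\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Replace the $\phi_k$ in \eqref{eq:layer} by arbitrary $L^2$ functions, which may differ between layers and between analysis and synthesis. Allow arbitrary $L^2$ biases. If the model solves the copying task, then $d_vNL\ge n$.
\item[(b)] Fix $L$, $K$, $\delta$ and constants $C_k$. Replace the spectral sum in \eqref{eq:layer} by $R_l(\sqrt\Delta)v$, where the matrix-valued functions $R_l$ satisfy
\[
\|s^kR_l^{(k)}(s)\|\le C_kn^K\qquad(s\ge0,\ k\ge0).
\]
Let $W_l$, $P$ and $Q$ have Lipschitz constants at most $n^K$, and allow arbitrary $L^2$ biases. If the model solves the copying task and $n$ is large, then $d_v\ge n^{1-\delta}$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Materials S6. Part (a) applies in particular to the data-driven POD basis tested in \cite{norm}. For the class of stable sparse networks of fixed depth, at fixed width and depth of the emulator, no basis improves on the LBO eigenfunctions by a power of $n$. Part (b) covers resolvents and heat filters $e^{-t\Delta}$ with arbitrary times, the propagation step used in \cite{diffusion}, when they are untruncated or smoothly truncated. The freedom of NORM to make its weights oscillate with the eigenvalue is therefore essential.

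\section{Discussion}

The result of \cite{lls} says that channels can take the place of modes. Theorem~\ref{thm:main} says that modes can take the place of channels, at nearly the best possible rate and on every geometry considered here. The usual argument for the LBO basis is that it compresses smooth functions. Our proof uses a further property, namely that the basis diagonalises a local operator whose commutators with multiplications generate all differential operators.

The theorem concerns representation. It assumes exact eigenfunctions and inner products, and counts parameters and layers. It makes no claim about evaluation time or training. The constant $C$ comes from high-order product formulas and is far larger than the depths used in practice. The input and output must live on the same manifold, and the local systems must vanish in a boundary layer of width comparable to their scale. A particular task may still favour a particular basis.

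Two questions remain open. One is whether the factor $n^\delta$ can be removed at constant depth overhead. The other is whether a near-linear bound holds for the layer of \cite{norm} that connects two different manifolds by matching the indices of their eigenfunctions.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Methodology}

\subsection{Notation and standard estimates}

Functions are complex-valued in S1--S4. Let $\Pi_\nu$ be the spectral projection of $\Delta$ onto $[0,\nu^2]$. For $\nu\ge1$ and $u\in\bigcap_m\operatorname{Dom}(\Delta^m)$, put
\[
\|u\|_{m,\nu}=\|(1+\nu^{-2}\Delta)^mu\|.
\]
This decreases as $\nu$ increases. The heat kernel of $\cM$ is $O(t^{-d/2})$ for $t\le1$ \cite{davies}. Together with the min--max principle, this gives
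\begin{equation}\label{eq:weyl}
1+\lambda_k\asymp k^{2/d},\qquad \|u\|_{L^\infty}\le C\|(1+\Delta)^du\|.
\end{equation}
Interior elliptic regularity, rescaled to balls of radius comparable to $1/\nu$, gives for each $c>0$
\begin{equation}\label{eq:ell}
\sum_{k\le2m}\nu^{-k}\|\nabla^ku\|_{L^2(\{\db\ge c/\nu\})}\le C_{m,c}\|u\|_{m,\nu}.
\end{equation}
Conversely, $\|u\|_{m,\nu}\le C_m\sum_{k\le 2m}\nu^{-k}\|\nabla^ku\|$ for $u\in C_c^\infty(\cM)$. No regularity up to the boundary will be used.

Fix an integer $q\ge2$. The large parameter is the frequency $\mu$ of the data. Set
\[
\rho=\mu^{-1/q},\qquad\Lambda=\mu\rho^{-2},\qquad\omega=\mu\rho^{-3},\qquad\|u\|_m=\|u\|_{m,\mu}.
\]
The lenses will have frequency $\Lambda$, and the spectrum will be truncated at frequency $\omega$.

\emph{Bounded} means bounded independently of $\mu$ and of the particular functions, measures and matrices being treated. Bounds may depend on the geometry, on $q$, on the constants in the hypotheses, and on an accuracy exponent $K$, which is arbitrary but fixed. If $v$ and $v'$ depend on an input $u$, we write $v\approx v'$ when $\|v-v'\|\le C\mu^{-K}\|u\|_m$ with bounded $C$ and $m$.

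\subsection{Realisable operators}

A \emph{mask at frequency $\nu$} is a smooth function $f$ with $|\nabla^kf|\le C_k\nu^k$ for all $k\ge0$, which differs from a bounded constant by a function supported in $\{\db\ge c/\nu\}$. Here $C_k$ and $1/c$ are bounded. We identify a mask with multiplication by it. By \eqref{eq:ell}, it is bounded in each norm $\|\cdot\|_{m,\nu}$.

A \emph{train} is a product of boundedly many factors, each a mask at frequency $\Lambda$ or a propagator $e^{it\Delta}$ with $t\in\R$. Trains are bounded on $L^2$, and their adjoints are trains. An operator $A$, depending on $\mu$, is \emph{realisable} if
\begin{enumerate}
\item[(R1)] $\|Au\|_m\le C_m\mu^{C}\|u\|_m$ for all $m$, with $C$ independent of $m$;
\item[(R2)] for each $K$, there is a linear combination $\cT$ of boundedly many trains, with coefficients $\mu^{O(1)}$, such that $Au\approx\cT u$.
\end{enumerate}
Masks at frequency $\mu$ are realisable.

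\begin{lemma}\label{lem:real}
Sums and products of two realisable operators are realisable, as are multiples by scalars of size $\mu^{O(1)}$. Suppose that $A$ is realisable and preserves real functions, and let $N\ge\operatorname{rank}\Pi_\omega$. Then, for each $K$, the operator $A\Pi_\mu$ is within $C\mu^{-K}$ of a sum of boundedly many products of boundedly many elementary factors with $N$ modes. Their coefficients are $\mu^{O(1)}$, and each product begins with the filter $\Pi_\mu$.
\end{lemma}

\begin{proof}
Sums and scalar multiples are immediate. For products, write
\[
AA'-\cT\cT'=(A-\cT)A'+\cT(A'-\cT').
\]
First choose $\cT$ accurately enough to absorb the power of $\mu$ in (R1) for $A'$. Then choose $\cT'$ accurately enough to absorb $\|\cT\|$.

For the second claim, $\|\Pi_\mu u\|_m\le2^m\|u\|$, so (R2) gives an approximation of $A\Pi_\mu$ in operator norm. Every intermediate function $v$ produced by a train from $\Pi_\mu u$ satisfies $\|v\|_{m,\Lambda}\le C_m\|u\|$. Therefore
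\[
\|(1-\Pi_\omega)v\|\le C_m\rho^{2m}\|u\|\qquad\text{for all }m.
\]
Write a mask as a constant plus $f_0\in C_c^\infty(\cM)$. By \eqref{eq:weyl},
\[
\|(1-\Pi_\omega)f_0\|_{L^\infty}\le C\Lambda^{2d}\rho^{2m}\|f_0\|_{m+d,\Lambda}\le C_m\Lambda^{2d}\rho^{2m}.
\]
A telescoping sum now shows that replacing each $e^{it\Delta}$ by $\Pi_\omega e^{it\Delta}$, and each $f_0$ by $\Pi_\omega f_0$, causes an error smaller than any power of $1/\mu$. Finally, split each factor and coefficient into real and imaginary parts, expand, and keep the real part of the sum.
\end{proof}

\section{About short Schr\"odinger flows}

\subsection{Rescaled Laplacians and their commutators}

Use normal coordinates $x$ on $\tM$ centred at a point $p\in\cM$, and let $\B_r=\{|x|\le r\}$. Fix $r>0$ and $T\ge1$ such that $\B_{4r}\subset\cM$ and $4rT$ is less than the injectivity radius of $\tM$. In this chart we represent a function $u$ by $(\det g)^{1/4}u$. The inner product then becomes the Euclidean one, multiplication operators are unchanged, and
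\[
\Delta=-\partial_jg^{jk}(x)\partial_k+V_0(x)
\]
for a smooth real function $V_0$. The Gauss lemma gives $g^{jk}(x)x_k=x_j$.

Choose a smooth cutoff $0\le\vartheta\le1$, equal to $1$ on $\B_{3r}$ and supported in the interior of $\B_{4r}$. For $0\le t\le T$, define
\[
\Delta_t=\Delta-\partial_j\,\vartheta(x)\big(g^{jk}(tx)-g^{jk}(x)\big)\partial_k+\vartheta(x)\big(t^2V_0(tx)-V_0(x)\big).
\]
These operators are uniformly elliptic, smooth in $t$, and equal to $\Delta$ outside $\supp\vartheta$. They are self-adjoint on the domain of $\Delta$. On $\B_{3r}$, the operator $\Delta_0$ is the Euclidean Laplacian. Applying \eqref{eq:ell} to both $\Delta$ and $\Delta_t$ shows that $\|(1+\nu^{-2}\Delta_t)^mu\|\asymp\|u\|_{m,\nu}$, uniformly in $t$ and in large $\nu$.

In the rest of S2, $\nu$ is either $\mu$ or $\mu/\rho$. Let $\fS$ be the class of operators
\[
\alpha\nu^{-1}\Delta+\sum_{k\le k_0}\nu^{1-k}P_k .
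\]
Here $\alpha$ and $k_0$ are bounded, and $P_k$ is a differential operator of order at most $k$ whose coefficients are bounded in $C^\infty$ and supported in a fixed compact subset of the interior of $\B_{4r}$. A commutator of operators of orders $k$ and $l$ has order at most $k+l-1$, so $\fS$ is closed under commutators. This grading is familiar from semiclassical splitting methods \cite{biks}. Every $Z\in\fS$ satisfies
\begin{equation}\label{eq:S}
\|Zu\|\le C\nu\|u\|_{m,\nu}\quad\text{for some bounded }m.
\end{equation}
By \emph{generators} we mean $i\nu^{-1}\Delta$ and the operators $i\nu V\in\fS$ with $V$ a real function.

\begin{lemma}\label{lem:bracket}
Every formally skew-adjoint $Z\in\fS$ is a real linear combination of iterated commutators of generators. The number of terms, their lengths and their coefficients are bounded.
\end{lemma}

\begin{proof}
Taking skew-adjoint parts, we may assume that $\alpha$ is imaginary and each $P_k$ is skew-adjoint. For real compactly supported functions $V,f$ and $j\ge1$, put
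\[
Y_j(V,f)=\big[if,(\ad i\Delta)^{j+1}(iV)\big].
\]
This operator is skew-adjoint, has order at most $j$, and is supported in $\supp V$. On principal symbols, commuting with $\Delta$ differentiates along the geodesic flow, and commuting with $f$ differentiates in the covector $\xi$ in the direction $df$. Hence the principal symbol of $Y_j(V,f)$ is
\[
i\gamma_j\,(\operatorname{Sym}\nabla^{j+1}V)(\nabla f,\xi^\sharp,\dots,\xi^\sharp)
\]
for a real constant $\gamma_j\ne0$, where $\xi^\sharp$ is the vector dual to $\xi$.

Let $y$ be a non-zero linear function of the coordinates, and consider
\begin{equation}\label{eq:binom}
\sum_{l=0}^{j+2}(-1)^l\binom{j+2}{l}Y_j(y^{j+2-l}V,\;y^lf).
\end{equation}
Its principal symbol is computed from $(y(x)-y(x'))^{j+2}V(x)f(x')$ by taking $j+1$ derivatives in $x$ and one in $x'$, and setting $x'=x$. Only terms in which all derivatives fall on the power survive. The symbol is therefore
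\[
-i\gamma_j(j+2)!\;Vf\,|\nabla y|^2\,\big(dy(\xi^\sharp)\big)^j .
\]
The $j$th powers of finitely many fixed linear functions form a basis of the homogeneous polynomials of degree $j$. Take a fixed $f$ equal to $1$ on the supports of the $P_k$. Then a finite sum of operators \eqref{eq:binom} matches the principal symbol of any skew-adjoint operator of order $j$ with such support. The required functions $V$ depend linearly and continuously on that symbol, and have no larger support.

Descending induction on the order writes $P_k=\sum_{j\le k}P_{k,j}$. Here $P_{k,0}=iV$, and $P_{k,j}$ is a bounded combination of operators $Y_j$ for $j\ge1$. Replacing $i\Delta$, $iV$ and $if$ by $i\nu^{-1}\Delta$, $i\nu V$ and $i\nu f$ multiplies $Y_j$ by $\nu^{1-j}$. The identity $\nu^{1-k}P_k=\sum_j\nu^{j-k}(\nu^{1-j}P_{k,j})$ finishes the proof, since $\nu^{j-k}\le1$.
\end{proof}

\subsection{Product formulas of bounded length}

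Let $t:[0,1]\to[0,T]$ be affine, and let $w$ be a smooth, real, nowhere vanishing function with $\int_0^1|w|\le1$. For $0\le\eta\le1$, let $U_\eta(s)$ solve
\begin{equation}\label{eq:flow}
\partial_sU_\eta=\eta H(s)U_\eta,\qquad U_\eta(0)=I,\qquad H(s)=-i\nu^{-1}w(s)\Delta_{t(s)}.
\end{equation}
The $\Delta_t$ form a smooth self-adjoint family whose powers have domains independent of $t$. Hence this unitary propagator exists and preserves those domains \cite{kato}.

\begin{lemma}\label{lem:flow}
The following hold uniformly in $t(\cdot)$ and $w$.
\begin{enumerate}
\item[(a)] The operators $U_\eta(s)U_\eta(s')^{-1}$ are bounded in each norm $\|\cdot\|_{m,\nu}$.
\item[(b)] Let $u$ be smooth and supported in a closed set $S\subset\B_r$, and let $c/\nu\le\ell\le r$. For each $j$ there is a mask $\zeta$ at frequency $\nu$, equal to $1$ outside the Euclidean $\ell$-neighbourhood of $S$, such that
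\[
\|\zeta U_\eta(s)u\|_{1,\nu}\le C_j\Big(\frac{\eta}{\ell}\int_0^s|w|\Big)^j\|u\|_{j+1,\nu}.
\]
\item[(c)] For each $K$ there are a unitary train $F$ and a bounded $m$ such that
\[
\|(U_\rho(1)-F)u\|\le C\mu^{-K}\|u\|_{m,\nu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v(s)=U_\eta(s)u$.

\textbf{Step 1: Propagation of regularity.}
The operator $J_s=(1+\nu^{-2}\Delta_{t(s)})^m$ commutes with the skew-adjoint operator $H(s)$. Hence
\[
\big|\partial_s\|J_sv\|\big|\le\|(\partial_sJ_s)v\|\le C\|J_sv\|.
\]
Gronwall's inequality proves (a).

\textbf{Step 2: Localisation.}
Put $\zeta_0=1$. Choose $\zeta_1,\dots,\zeta_j$ that vanish on $S$, equal $1$ outside its $\ell$-neighbourhood, and have $k$th derivatives $O(\ell^{-k})$, with $\zeta_{i-1}=1$ near $\supp\zeta_i$. Since $\ell\nu\ge c$,
\[
\|\nu^{-1}[\zeta_i,\Delta_t]v\|_{m,\nu}\le C\ell^{-1}\|\zeta_{i-1}v\|_{m+1,\nu}.
\]
We have $\zeta_iv(0)=0$. Duhamel's formula and (a) therefore give
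\[
\|\zeta_iv(s)\|_{m,\nu}\le C\frac\eta\ell\int_0^s|w(s')|\,\|\zeta_{i-1}v(s')\|_{m+1,\nu}\,ds'.
\]
Iterating $j$ times proves (b) with $\zeta=\zeta_j$.

\textbf{Step 3: A formal product formula.}
By Magnus's theorem \cite{magnus}, the Taylor series of $U_\eta(1)$ in $\eta$ is the formal exponential of $\sum_{k\ge1}\eta^k\Omega_k$. Here $\Omega_k$ is the integral over a simplex of a universal combination of commutators of $H(s_1),\dots,H(s_k)$. Since $\int|w|\le1$, each $\Omega_k$ is a skew-adjoint element of $\fS$.

Fix an integer $k_1\ge q(K+2)$. Lemma~\ref{lem:bracket} expresses $\Omega_1,\dots,\Omega_{k_1}$ through commutators, of length at most some bounded $l_1$, in boundedly many generators $X_i$. Put $\eta=\tau^{l_1}$ and $p_1=l_1k_1$.

Consider formal series $\sum_{e\ge1}\tau^eZ_e$ in which $Z_e$ is a real combination of commutators of the $X_i$ of length at most $e$. They form a Lie algebra containing $\sum_{k\le k_1}\tau^{l_1k}\Omega_k$. By the Baker--Campbell--Hausdorff formula, their exponentials form a group. Let $Y$ be a commutator of $X_{i_1},\dots,X_{i_l}$ with $l\le e$, and let $\alpha\in\R$. The corresponding iterated group commutator of
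\[
\exp(\alpha\tau^{e-l+1}X_{i_1}),\quad\exp(\tau X_{i_2}),\quad\dots,\quad\exp(\tau X_{i_l})
\]
equals $\exp(\alpha\tau^eY+O(\tau^{e+1}))$; compare \cite{cw}. We can thus cancel the discrepancy at the orders $e=1,\dots,p_1$ in turn. The result is a product
\[
F(\tau)=\prod_j\exp(\alpha_j\tau^{e_j}X_{i_j}),\qquad e_j\ge1,
\]
whose Taylor series agrees with that of $U_{\tau^{l_1}}(1)$ through order $p_1$. The number of factors is bounded. The $\alpha_j$ are bounded, being fixed polynomials in the coefficients from Lemma~\ref{lem:bracket}. Hence $F(\tau)$ is a unitary train for $0\le\tau\le1$, and its factors are bounded in each norm $\|\cdot\|_{m,\nu}$.

\textbf{Step 4: The remainder.}
A direct Taylor estimate would lose a factor $\nu$ at every order. We avoid this by expanding a logarithmic derivative, as in \cite{trotter}. Call an operator depending on $\tau\in[0,1]$ \emph{expandable} if it has the form
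\[
\sum_{0\le e<p_1}\tau^eZ_e+R(\tau),\qquad Z_e\in\fS,\qquad\|R(\tau)u\|\le C\nu\tau^{p_1}\|u\|_{m,\nu}.
\]
Conjugation by $U_\eta(s)$ preserves this property. For the remainder, use unitarity and (a). For each $Z_e$, iterate
\[
U_\eta(s)^{-1}ZU_\eta(s)=Z+\eta\int_0^sU_\eta(s')^{-1}[Z,H(s')]U_\eta(s')\,ds'
\]
$p_1$ times, and use \eqref{eq:S}, (a) and $\int|w|\le1$. The same argument applies to conjugation by a factor of $F(\tau)$ or its inverse.

Put $W(\tau)=F(\tau)^{-1}U_{\tau^{l_1}}(1)$. By the product rule, $W^{-1}W'$ is a sum of successive conjugates of the operators $-\alpha_je_j\tau^{e_j-1}X_{i_j}$, together with the term
\[
l_1\tau^{l_1-1}\int_0^1U_\eta(s)^{-1}H(s)U_\eta(s)\,ds .
\]
So $W^{-1}W'$ is expandable. For fixed $\mu$ and fixed $u\in\bigcap_m\operatorname{Dom}(\Delta^m)$, Duhamel's formula and (a) show that $W(\tau)u$ is smooth in $\tau$. Step 3 then gives $W'(\tau)u=O(\tau^{p_1})$ as $\tau\to0$. Thus every $Z_e$ in the expansion of $W^{-1}W'$ vanishes, and
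\[
\|(U_{\tau^{l_1}}(1)-F(\tau))u\|=\|W(\tau)u-u\|\le C\nu\tau^{p_1}\|u\|_{m,\nu}.
\]
Take $\tau^{l_1}=\rho$. Then $\nu\tau^{p_1}\le\mu^2\rho^{k_1}\le\mu^{-K}$, which proves (c).
\end{proof}

\section{About lenses on a manifold}

The Euclidean identities behind this section are the imaging and Fourier-transforming properties of a thin lens \cite{goodman}. Conjugation of a propagator by a large phase is also the starting point of \cite{bp}. We keep the chart of S2 and write
\[
\mathsf D_tu(x)=t^{-d/2}u(x/t),\qquad e_1(x)=\exp\big(i\Lambda\vartheta(x)|x|^2/4\big).
\]
The dilation $\mathsf D_t$ preserves $L^2$ norms, and $e_1$ is a unitary mask at frequency $\Lambda$.

\subsection{Dilations}

\begin{lemma}\label{lem:lens}
Let $S\subset\B_r$ be closed. Assume either that $t_*=\rho$, or that $t_*=T$ and
\begin{equation}\label{eq:cone}
\db\ge c\,(\mu^{-1}+T-t)\quad\text{on }tS,\qquad1\le t\le T.
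\end{equation}
For each $K$ there is a train $F$ such that, for all smooth $u$ supported in $S$,
\[
Fu\approx\mathsf D_{t_*}u\qquad\text{and}\qquad F^*\mathsf D_{t_*}u\approx u .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: An exact identity.}
The Gauss lemma gives
\[
e^{-i\Lambda|x|^2/4t}\,\Delta\,e^{i\Lambda|x|^2/4t}=\Delta-\frac{i\Lambda}{t}\Big(x\cdot\nabla+\frac d2\Big)+\frac{\Lambda^2|x|^2}{4t^2}.
\]
Also $\partial_t\mathsf D_t=-t^{-1}(x\cdot\nabla+d/2)\mathsf D_t$, and $\Delta\mathsf D_t=t^{-2}\mathsf D_t\Delta_t$ on functions supported in $\B_{3r}$. For such a function $f(t,x)$, it follows that
\begin{equation}\label{eq:lens}
\Big(i\partial_t-\frac{\Delta}{\Lambda}\Big)e^{i\Lambda|x|^2/4t}\mathsf D_tf=e^{i\Lambda|x|^2/4t}\mathsf D_t\Big(i\partial_t-\frac{\Delta_t}{\Lambda t^2}\Big)f .
\end{equation}

\textbf{Step 2: The aberration.}
For $t$ between $t_*$ and $1$, solve $i\partial_tv=(\Lambda t^2)^{-1}\Delta_tv$ with $v(t_*)=u$. This is \eqref{eq:flow} with
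\[
\nu=\mu,\qquad\eta=\rho,\qquad t(s)=t_*+s(1-t_*),\qquad w(s)=(1-t_*)\rho/t(s)^2 ,
\]
and $\int_0^1|w|=\rho|1-1/t_*|\le1$. By Lemma~\ref{lem:flow}(c), $v(1)\approx F_0u$ for a unitary train $F_0$.

\textbf{Step 3: The wave stays in the domain.}
If $t_*=\rho$, put $\ell(t)=r$. If $t_*=T$, put $\ell(t)=c'(\mu^{-1}+T-t)$. By \eqref{eq:cone}, we can choose $c'>0$ so small that $\ell(t)\le r$ and the closed $2t\ell(t)$-neighbourhood of $tS$ lies in $\cM$. At time $t$, the ratio in Lemma~\ref{lem:flow}(b) is
\[
\rho^2\,|t^{-1}-t_*^{-1}|/\ell(t)\le C\rho
\]
in both cases. Thus, outside the $\ell(t)$-neighbourhood of $S$, the $L^2$ norm of $v(t)$ is $O(\rho^j)\|u\|_{j+1}$ for every $j$. The same bound holds for $\mu^{-1}\nabla v(t)$ on the part of this region in $\B_{3r}$.

Choose a cutoff $\chi_t$, smooth in $(t,x)$, equal to $1$ within distance $\ell(t)$ of $S$ and supported within distance $2\ell(t)$, with derivatives of order $k$ bounded by $C_k\mu^k$. It can be obtained by mollifying a function of $\dist(x,S)/\ell(t)$ at scale $\ell(t)/4$. Then
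\[
z(t)=e^{i\Lambda|x|^2/4t}\,\mathsf D_t(\chi_tv(t))
\]
belongs to $C_c^\infty(\cM)$. By \eqref{eq:lens}, $(i\partial_t-\Delta/\Lambda)z$ consists only of terms containing derivatives of $\chi_t$, so it is $\approx0$ uniformly in $t$. Duhamel's formula gives
\[
z(t_*)\approx e^{-i(t_*-1)\Delta/\Lambda}z(1),\qquad z(1)=e_1\chi_1v(1)\approx e_1F_0u.
\]

\textbf{Step 4: The train.}
There is a mask $e_*$ at frequency $\Lambda$ that equals $e^{i\Lambda|x|^2/4t_*}$ on $t_*S$. For $t_*=\rho$, multiply this phase by $\vartheta(x/\rho)$. For $t_*=T$, multiply it by a cutoff at scale $1/\mu$, which \eqref{eq:cone} permits. Then $z(t_*)=e_*\mathsf D_{t_*}u$. The unitary train $F'=e^{-i(t_*-1)\Delta/\Lambda}e_1F_0$ satisfies $F'u\approx e_*\mathsf D_{t_*}u$. Both claims follow for $F=\overline{e_*}F'$.
\end{proof}

\subsection{Euclidean convolutions}

\begin{lemma}\label{lem:conv}
Let $\kappa$ be a measure supported in $\B_{r/2}$, of total variation $\mu^{O(1)}$. Let $\zeta$ be a mask at frequency $\mu$ supported in $\B_{r/2}$. Then the Euclidean convolution $u\mapsto\kappa*(\zeta u)$ in the chart is realisable.
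\end{lemma}

\begin{proof}
We may assume that $\kappa$ has total variation at most $1$. Condition (R1) follows from \eqref{eq:ell}, because convolution commutes with coordinate derivatives.

Put $u_1=\zeta u$ and $u_2=\kappa*u_1$, both supported in $\B_r$. Let $\nu=\mu/\rho=\Lambda\rho$ and $v_j=\overline{e_1}\,\mathsf D_\rho u_j$. On $\B_{\rho r}$, the phase of $e_1$ has gradient $O(\nu)$ and Hessian $O(\nu^2)$. Hence $\|v_j\|_{m,\nu}\le C_m\|u\|_m$.

Let $\Delta_E\ge0$ be the Laplacian of $\R^d$, and let $\widehat u(\xi)=\int e^{-ix\cdot\xi}u\,dx$. The explicit Schr\"odinger kernel gives
\[
(e^{-i\Delta_E/\Lambda}v_j)(x)=\Big(\frac{\nu}{4\pi i}\Big)^{d/2}e^{i\Lambda|x|^2/4}\,\widehat{u_j}(\nu x/2).
\]
Since $\widehat{u_2}=\widehat\kappa\,\widehat{u_1}$, we obtain
\begin{equation}\label{eq:4f}
e^{-i\Delta_E/\Lambda}v_2=\widehat\kappa(\nu x/2)\,e^{-i\Delta_E/\Lambda}v_1 .
\end{equation}

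The flow $U(s)=e^{-is\Delta_0/\Lambda}$ is \eqref{eq:flow} with $\eta=\rho$, $w=1$ and $t(s)=0$. Fix a cutoff $\chi$ equal to $1$ on $\B_{2r}$ and supported in $\B_{3r}$, where $\Delta_0=\Delta_E$. Apply Lemma~\ref{lem:flow}(b) with $S=\B_r$ and $\ell=r$. It shows that $\chi U(s)v_j\approx U(s)v_j$, and that $\chi U(s)v_j$ solves the Euclidean equation up to an error $\approx0$. By Duhamel's formula on $\R^d$ and Lemma~\ref{lem:flow}(c), there is a unitary train $F_1$ with
\[
e^{-i\Delta_E/\Lambda}v_j\approx\chi U(1)v_j\quad\text{in }L^2(\R^d),\qquad\chi U(1)v_j\approx U(1)v_j\approx F_1v_j\quad\text{in }L^2(\cM).
\]
The function $f(x)=\chi(x)\widehat\kappa(\nu x/2)$ is a mask at frequency $\nu$. Equation \eqref{eq:4f} now gives $F_1v_2\approx fF_1v_1$. Take $F$ from Lemma~\ref{lem:lens} with $S=\B_r$ and $t_*=\rho$. Then
\[
u_2\approx F^*\,e_1\,F_1^*\,f\,F_1\,\overline{e_1}\,F\,\zeta u,
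\]
which proves (R2).
\end{proof}

\subsection{Moving data into one chart}

For a diffeomorphism $\Phi$, let $\Phi_*$ be composition with $\Phi^{-1}$, multiplied by the Jacobian factor that makes it preserve $L^2$ norms. Let $O\subset\tM$ be open. A \emph{move on $O$} is a diffeomorphism $\Phi$, independent of $\mu$, from a neighbourhood of $\overline O$ onto an open subset of $\cM$, with the following property. For each mask $\zeta$ at frequency $\mu$ supported in $O\cap\{\db\ge1/\mu\}$, both $\Phi_*\zeta$ and $\zeta\Phi_*^{-1}$ are realisable.

\begin{lemma}\label{lem:move}
Let $O_0\subset\cM$ be open and non-empty. Every point of $\overline\cM$ has a neighbourhood $O$ with a move $\Phi$ such that $\Phi(O)\subset O_0$.
\end{lemma}

\begin{proof}
After shrinking domains, a composition of moves is a move. Indeed, $(\Phi'\Phi)_*\zeta=(\Phi'_*\zeta')(\Phi_*\zeta)$ for a fixed cutoff $\zeta'$ equal to $1$ on $\Phi(O)$, and the inverse is treated in the same way.

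\textbf{Step 1: Interior points.}
Apply Lemma~\ref{lem:conv} to Dirac measures. It shows that translation by any vector in $\B_{r/4}$ is a move on the interior of $\B_{r/8}$. So each point of $\cM$ has a neighbourhood in which any point can be moved to any other. Since $\cM$ is connected, every interior point can be moved into $O_0$.

\textbf{Step 2: Boundary points.}
It remains to move a boundary point $x_0$ into the interior. Take coordinates $(y',y_d)$ centred at $x_0$ in which $\cM=\{y_d>f(y')\}$ with $f$ Lipschitz. Near $x_0$, the height $y_d-f(y')$ is comparable to $\db$ on $\cM$.

Let $p=(0,s)$ with $s>0$ small. The geodesic from $x_0$ to $p$, parameterised by $[0,1]$, has velocity $(0,s)+O(s^2)$. For small $s$ and a small neighbourhood $O$ of $x_0$, the height therefore increases at rate at least $s/2$ along the geodesic from any point of $O$ to $p$.

Use normal coordinates at $p$. Choose $r$ with $\B_{4r}\subset\cM$, and set $T=2\dist(p,x_0)/r$. Then $4rT$ is below the injectivity radius for small $s$, and we may assume $\overline O$ lies in the interior of $\B_{rT}$. The geodesics above are radial segments. Thus $S=T^{-1}\supp\zeta$ satisfies \eqref{eq:cone} for every admissible $\zeta$.

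Let $\Phi(x)=x/T$, so that $\Phi_*=\mathsf D_T^{-1}$. Condition (R1) for $\Phi_*\zeta$ and $\zeta\Phi_*^{-1}$ follows from \eqref{eq:ell}. Lemma~\ref{lem:lens} gives $\Phi_*\zeta u\approx F^*\zeta u$ and $\zeta\Phi_*^{-1}u\approx F\,\zeta(T\,\cdot)\,u$, which is (R2).
\end{proof}

\section{About sparse mappings}

\subsection{A factorisation of bounded length}

The next lemma uses the switching networks of Bene\v s \cite{benes} with a large radix. The binary version is used for sparse matrices in \cite{dao}.

\begin{lemma}\label{lem:toep}
Let $B\ge2$ be an integer, $n'=B^q$ and $n''\ge4Bn'$. Let $A$ be an $n'\times n'$ matrix with fewer than $n'$ non-zero entries, padded with zeros to size $n''$. Then $A$ is a sum of four products of $O(q)$ Toeplitz and diagonal matrices of size $n''$. Their entries are at most $\max\{1,\max|A_{ij}|\}$ in absolute value.
\end{lemma}

\begin{proof}
Indices start at $0$. Let $J$ be the diagonal projection onto the first $n'$ coordinates, and let $S_k$ be the Toeplitz matrix that shifts indices by $k$.

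\textbf{Step 1: Permutations of one digit.}
Suppose a permutation of $\{0,\dots,n'-1\}$ changes only one fixed base-$B$ digit. Its matrix is $\sum_{l=0}^{2B-2}S_{k_l}\Gamma_l$, where $|k_l|<n'$ and the $\Gamma_l$ are diagonal. Let $\Gamma$ be the diagonal matrix that carries $\Gamma_l$ on the window $[2n'l,2n'l+n')$ and is zero elsewhere. The permutation matrix equals
\[
J\Big(\sum_lS_{k_l-2n'l}\Big)\Gamma\Big(\sum_lS_{2n'l}\Big)J .
\]
Indeed, the right-hand sum copies the input to each window. The $l$th term of the left-hand sum returns window $l$ with the required shift, and sends every other window outside $[0,n')$.

\textbf{Step 2: General permutations.}
A regular bipartite multigraph decomposes into perfect matchings. Consequently, any permutation of a product $X\times Y$ of finite sets is a product of three permutations, which change only the $X$, the $Y$ and the $X$ coordinate respectively \cite{benes}. Take $X$ to be one digit and induct on $Y$. This gives $2q-1$ factors of the kind in Step 1. A partial permutation matrix is a permutation matrix times a diagonal matrix.

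\textbf{Step 3: Sparse matrices.}
List the non-zero entries of $A$ by column, so that each non-empty column $j$ occupies an interval of the list. Let $E$ be the matrix that copies $z_j$ to every position in that interval. Then $E=\Sigma(E_1-E_2)$. Here $\Sigma$ is the lower triangular matrix of ones, $E_1$ puts $z_j$ at the start of its interval, and $E_2$ puts it just after the end. The matrix $\Sigma$ is Toeplitz, and $E_1,E_2$ are partial permutations.

Define $E'$ in the same way for the rows. Then $A=(E')^{\top}\Pi\,\Gamma E$, where the diagonal matrix $\Gamma$ contains the non-zero entries and the permutation $\Pi$ reorders the list by row. Expanding the two differences gives four products.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

\textbf{Step 1: Parameters.}
Choose $q\ge2$ with $(1+1/q)(1+3/q)<1+\delta$. Fix a normal chart as in S2, and in it the cube $[0,r_1]^d$ with $r_1=r/(10\sqrt d)$. Put
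\[
b=\lfloor n^{1/(dq)}\rfloor+1,\qquad h_0=r_1b^{-q},\qquad\mu=8b/h_0 .
\]
Then $\mu\asymp n^{(1+1/q)/d}$. By \eqref{eq:weyl}, $\operatorname{rank}\Pi_\omega\le n^{1+\delta}$ for large $n$. A member $\psi$ of a local system at scale $h\ge n^{-1/d}$ satisfies
\begin{equation}\label{eq:tail}
\|(1-\Pi_\mu)\psi\|\le\mu^{-2m}\|\Delta^m\psi\|\le C_m(\mu h)^{-2m}\le C_m'n^{-2m/(dq)}
\end{equation}
for all $m$. So $\cD A\cE(1-\Pi_\mu)$ is smaller than any power of $1/n$. By Lemma~\ref{lem:real}, it suffices to show that $\cD A\cE$ is realisable.

\textbf{Step 2: Reduction to the cube.}
By Lemma~\ref{lem:move} and compactness, finitely many sets $O_\alpha$ cover $\overline\cM$, each with a move $\Phi_\alpha$ into the open cube. Let $(\vartheta_\alpha)$ be a subordinate partition of unity. For large $n$, we have $\db\ge2/\mu$ on the supports of both local systems. We can thus choose admissible masks $\zeta_\alpha$ equal to $1$ on the supports of all $\vartheta_\alpha\psi_j$ and $\vartheta_\alpha\chi_i$. Then
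\[
\cD A\cE=\sum_{\alpha,\alpha'}(\zeta_\alpha\Phi_{\alpha*}^{-1})\,\cD_\alpha A\cE_{\alpha'}\,(\Phi_{\alpha'*}\zeta_{\alpha'}),
\]
where $\cD_\alpha$ and $\cE_{\alpha'}$ use the functions $\Phi_{\alpha*}(\vartheta_\alpha\chi_i)$ and $\Phi_{\alpha'*}(\vartheta_{\alpha'}\psi_j)$. After discarding zero functions, these are local systems in the cube, at the original scales and with bounded constants. We may therefore assume that both systems, and their centres, lie in the cube.

\textbf{Step 3: Matrices on a lattice.}
Call the points
\[
x=h_0\mathbf j+\mu^{-1}\mathbf k,\qquad\mathbf j\in\{0,\dots,b^q-1\}^d,\quad\mathbf k\in\{0,\dots,4b-1\}^d,
\]
\emph{sites}, and call those with $\mathbf k=0$ \emph{coarse}. Give a site the index
\[
\sum_{i=1}^d\mathbf j_i\,b^{q(i-1)}+b^{dq}\sum_{i=1}^d\mathbf k_i(4b)^{i-1}.
\]
With $B=b^d$, the coarse sites have the first $n'=B^q>n$ indices, and there are $n''=(4b)^dn'\ge4Bn'$ sites in all. Since $\mu^{-1}|\mathbf k-\mathbf k'|_\infty<h_0/2$, the difference of two sites determines both $\mathbf j-\mathbf j'$ and $\mathbf k-\mathbf k'$. It therefore determines the difference of their indices.

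Fix smooth bumps $\varphi$ and $\widetilde\varphi$, supported in the balls of radii $1/4$ and $1/2$, with $\int\varphi=1$ and $\widetilde\varphi=1$ on $\supp\varphi$. Write $\varphi_x=\varphi(\mu(\cdot-x))$, and likewise $\widetilde\varphi_x$. Represent a vector $z$, indexed by sites, as the function $\iota z=\sum_xz_x\varphi_x$.

A diagonal matrix $\Gamma$ acts on $\iota z$ as multiplication by $\sum_x\Gamma_{xx}\widetilde\varphi_x$. A Toeplitz matrix acts as convolution with a measure on the differences of sites, followed by multiplication by $\sum_x\widetilde\varphi_x$. This last factor removes the bumps created at other points of $\mu^{-1}\mathbb Z^d$. By Lemmas~\ref{lem:real}, \ref{lem:conv} and \ref{lem:toep}, every matrix $A'$ on the coarse sites with at most $n$ non-zero entries, each of size $n^{O(1)}$, has a realisable operator $\widehat{A'}$ with $\widehat{A'}\iota=\iota A'$.

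\textbf{Step 4: Reading and writing.}
Let $h$ be the scale of $(\psi_j)$, and let $y_j$ be a coarse site nearest to $x_j$. Since $h_0\le r_1h$, both $\psi_j$ and $\varphi_{y_j}$ are supported within Euclidean distance $C_1h$ of $x_j$, for a bounded $C_1$. By condition (ii), the indices split into boundedly many classes within which the $x_j$ are at least $10C_1h$ apart. In one class, the sites $y_j$ are distinct.

Let $\kappa$ be Lebesgue measure on $\B_{2C_1h}$. This ball lies in $\B_{r/2}$ because $h\le1/C$. With all sums over one class,
\[
\Big(\sum_j\varphi_{y_j}\Big)\cdot\Big(\kappa*\sum_j\psi_ju\Big)=\sum_j\langle u,\psi_j\rangle\varphi_{y_j}.
\]
Split $(\chi_i)$ in the same way, with sites $y_i'$ and measure $\kappa'$. Within one class,
\[
\mu^d\Big(\sum_i\chi_i\Big)\cdot\Big(\kappa'*\sum_iz_i\varphi_{y'_i}\Big)=\sum_iz_i\chi_i .
\]
All the multiplying functions are masks at frequency $\mu$ times scalars $\mu^{O(1)}$. Both operations are thus realisable by Lemma~\ref{lem:conv}. For each pair of classes, compose the first operation, the operator from Step 3 for the corresponding submatrix of $A$, and the second operation. The sum over pairs is $\cD A\cE$, which is therefore realisable. \qed

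\section{About the emulation theorem}

We prove Theorem~\ref{thm:main} with $N=\lfloor n^{1+\delta}\rfloor$. Let $P_N$ be the projection onto the first $N$ modes. The use of channels as registers follows \cite{kl}.

\textbf{Step 1: Storage and multiplication.}
When $\epsilon(|u|+|f|)$ is small, Taylor's formula gives
\begin{align}
\frac{\sigma(t_0+\epsilon u)-\sigma(t_0)}{\epsilon\sigma'(t_0)}&=u+O(\epsilon u^2),\label{eq:carry}\\
\frac{\sigma(t_0+\epsilon(u+f))-\sigma(t_0+\epsilon(u-f))-2\epsilon\sigma'(t_0)f}{2\epsilon^2\sigma''(t_0)}&=fu+O\big(\epsilon(|u|+|f|)^3\big).\label{eq:mult}
\end{align}
So one channel can carry a bounded function through a layer, and two channels can multiply it by $f\in\operatorname{span}(1,\phi_1,\dots,\phi_N)$. The affine operations on the left-hand sides are absorbed into the next layer. The biases remain in the allowed span, because filters map into it.

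\textbf{Step 2: One sparse mapping.}
Let $\cT$ be given by Theorem~\ref{thm:linear}. Suppose $u$ is an affine function of the current channels, with $\|u\|\le n^{O(1)}$. Store $P_Nu$ in channel 1, and note that $\cT u=\cT P_Nu$. Evaluate the products in $\cT$ one at a time in channels 3 and 4, using the spectral sum for filters and \eqref{eq:mult} for multiplications. Add each result to channel 2. This takes boundedly many layers.

By \eqref{eq:weyl}, $\|P_Nu\|_{L^\infty}\le n^{O(1)}$, and each elementary factor has norm $n^{O(1)}$ on $L^\infty$. The total error from \eqref{eq:carry} and \eqref{eq:mult} is thus at most $\epsilon n^{O(1)}$. For any $K'$, taking $\epsilon$ to be a large negative power of $n$ gives the following conclusion. After boundedly many layers with polynomial weights, $\cD A\cE u$ is available as an affine function of the channels, with $L^2$ error at most $n^{-K'}$.

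\textbf{Step 3: One layer of the network.}
Choose $n$ disjoint balls of radius comparable to $n^{-1/d}$ in a fixed interior chart. Let $p_i$ be a bump supported in the $i$th ball and equal to $1$ on the concentric ball of half the radius. Let $g_i\ge0$ be a bump in this smaller ball with Riemannian integral $1$. We choose them so that $(p_i)$ and $(n^{-1/2}g_i)$ are local systems at scale $n^{-1/d}$, enlarging $\mathbf c$ if necessary. For every vector $y$,
\begin{equation}\label{eq:act}
\Big\langle\sigma_l\Big(\sum_jy_jp_j\Big),g_i\Big\rangle=\sigma_l(y_i).
\end{equation}

Start with $u^0=a$ and $\hat z^0=\cE a$. Given $u^{l-1}$, use Step 2 to approximate $\sum_i(A_l\hat z^{l-1})_ip_i$. Add the bias $P_N\sum_i(\beta_l)_ip_i$, whose projection error is controlled by \eqref{eq:tail}. Then apply $\sigma$, or use \eqref{eq:carry} if $\sigma_l$ is the identity. Call the result $u^l$, and put $\hat z^l=(\langle u^l,g_i\rangle)_i$.

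Suppose that $|\hat z^{l-1}|\le n^K+1$ and $\|u^{l-1}\|\le n^{K_1}$, where $K_1$ is a large constant depending on $K$. Since $\sigma$ is Lipschitz, $\|u^l\|\le n^{K_1}$ as well. For $K'$ large, \eqref{eq:act} also gives
\[
|\hat z^l-\sigma_l(A_l\hat z^{l-1}+\beta_l)|\le n^{-2K-1}.
\]

\textbf{Step 4: Combining the errors.}
By stability and induction on $l$, we have $|\hat z^l-z^l|\le n^{-K-1}$, so the hypotheses of Step 3 persist. A final use of Step 2, with the identity matrix, produces $\cD\hat z^D$ within $n^{-K-1}$. The map $Q$ reads off this function. Conditions (i)--(iii) give $\|\cD\|\le C$, so the total error is at most $n^{-K}$ for large $n$. We have used $D+1$ blocks of bounded depth. \qed

\section{About the lower bounds}

We prove Theorem~\ref{thm:lower}. As in the theory of nonlinear widths \cite{dhm}, we use the Borsuk--Ulam theorem: a continuous map from $S^{n-1}$ to $\R^k$ with $k<n$ takes equal values at some antipodal pair. The targets for antipodal inputs in the copying task are at distance $2$ in $L^2(U')$. Hence the outputs of a successful model are at distance at least $1$ there.

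\textbf{Step 1: An arbitrary basis.}
The $d_vNL$ inner products computed by the model depend continuously on its input. If $d_vNL<n$, they agree for some antipodal pair $a,-a$. Both inputs vanish outside $U$, and all other operations are pointwise. By induction over the layers, the two outputs agree outside $U$. This proves (a).

\textbf{Step 2: Smooth filters are nearly local at high frequency.}
Let $s_0=n^{\delta/(2d)}$. Use a smooth cutoff at scale $s_0$ to write $R_l=R_l^0+R_l^1$, where $R_l^0$ is supported in $[0,2s_0]$ and $R_l^1$ vanishes on $[0,s_0]$. Extend $R_l^1$ evenly to $\R$. Its $k$th derivative is $O(n^Ks_0^{-k})$.

Fix $r_0>0$ with $Lr_0<\dist(U,U')$. Let $\varphi$ be an even Schwartz function whose Fourier transform is supported in $[-r_0,r_0]$ and equals $1$ near $0$. Put $R_l^2=R_l^1*\varphi$. The integral of $\varphi$ is $1$ and all its higher moments vanish. Taylor's formula therefore gives
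\[
\|R_l^1-R_l^2\|_{L^\infty}=O(n^{-j})\qquad\text{for every }j.
\]
The function $R_l^2$ is bounded and even, with Fourier transform supported in $[-r_0,r_0]$. By the finite propagation speed of $\cos(t\sqrt\Delta)$, the operator $R_l^2(\sqrt\Delta)$ enlarges supports by at most $r_0$ \cite{sikora}.

\textbf{Step 3: Counting the low modes.}
By \eqref{eq:weyl}, the operators $R_l^0(\sqrt\Delta)$ use at most $Cd_vLn^{\delta/2}$ inner products in total. If $d_v<n^{1-\delta}$ and $n$ is large, this number is less than $n$. These inner products then agree for some antipodal pair.

Let $f_l$ be the difference of the two states after layer $l$. Let $O_l$ be the set of points at distance greater than $lr_0$ from $U$. The bounds on the weights give $\|f_l\|\le n^{O(1)}$, and $f_0=0$ on $O_0$. The low-frequency terms cancel, so Step 2 gives
\[
\|f_l\|_{L^2(O_l)}\le Cn^K\|f_{l-1}\|_{L^2(O_{l-1})}+O(n^{-j})\qquad\text{for every }j.
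\]
Since $L$ is fixed and $U'\subset O_L$, the two outputs differ by $o(1)$ in $L^2(U')$. The model therefore fails the copying task for large $n$. This proves (b). \qed

\end{document}
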